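# The Inertia of Integrator Reach Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how mass is distributed inside the reach set of a single chain of $d$ integrators, started from a point and driven by a bounded scalar control. We give the covariance matrix of this set in closed form, and prove that its squared isotropic constant tends to $e^{-\gamma}/8$ as $d\to\infty$, where $\gamma$ is Euler's constant. Consequently, the smallest ellipsoid covering a fixed fraction $\eta\in(0,1)$ of the reach set has $(1.0948\ldots+o(1))^d$ times the volume of that set. Covering the whole set costs at least $(e/2-o(1))^d$, and the best member of the standard parameterized family of outer ellipsoids costs $(\pi/2+o(1))^d$. We also show that, once the amplitude bound is lifted, the minimum energy needed to reach a typical state of the set is asymptotically half the energy of a bang-bang control.

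## I. Introduction

A chain of $d\ge2$ integrators with input bound $\mu>0$ obeys
$$\dot x_1=x_2,\quad\ldots,\quad\dot x_{d-1}=x_d,\quad\dot x_d=u,\qquad |u|\le\mu .$$
The states that it can reach at time $t>0$ from a point $\boldsymbol x_0$ form the convex body
$$\mathcal R=\Big\{\bar{\boldsymbol x}+\int_0^t\boldsymbol\xi(s)\,u(t-s)\,ds\ :\ |u|\le\mu\Big\},\qquad \boldsymbol\xi(s):=\Big(\tfrac{s^{d-1}}{(d-1)!},\ldots,s,1\Big)^{\!\top}. \tag{1}$$
Its center of symmetry $\bar{\boldsymbol x}$ is the state reached with $u=0$. Let $\boldsymbol X$ be uniformly distributed on $\mathcal R$. This paper concerns the *covariance* (or inertia) matrix of $\mathcal R$ and its *isotropic constant* $L_d$, defined by
$$\boldsymbol\Sigma:=\mathbb E\,(\boldsymbol X-\bar{\boldsymbol x})(\boldsymbol X-\bar{\boldsymbol x})^\top,\qquad L_d^2:=\frac{(\det\boldsymbol\Sigma)^{1/d}}{\operatorname{vol}(\mathcal R)^{2/d}}. \tag{2}$$
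The number $L_d$ is an affine invariant, so it depends on $d$ alone. Ellipsoids minimize the isotropic constant, and $L_d$ therefore measures how far from ellipsoidal the bulk of the reach set is.

There are two reasons to ask for these quantities.

*First*, integrators are a standard test case for ellipsoidal reachability methods. Haddad and Halder proposed benchmarking such methods against the exact size of $\mathcal R$. They found its volume and diameter [1], and later a product formula for the volume and equations for the boundary [2]; see [3] for other linear systems. These results give the excess volume of a computed ellipsoid. They do not say how much of the excess is due to the algorithm, for instance the ellipsoidal calculus of [4], and how much is forced by the shape of $\mathcal R$.

*Second*, the sets (1) are a natural family of high-dimensional bodies whose covariance is not determined by symmetry. General theory places $L_d$ between two absolute constants [5]. Exact limits are known for highly symmetric families such as Orlicz balls [6], where the covariance is a multiple of the identity. For uniform points of the classical moment space, there are limit theorems for a fixed number of coordinates [7], [8]. That space is tied to $\mathcal R$ by the nonlinear Markov–Krein transform, through which such fluctuations can be transferred [9]. However, $\det\boldsymbol\Sigma$ involves all $d$ coordinates, and we will see that the first few would predict the wrong answer.

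We compute $\boldsymbol\Sigma$ for every $d$ and find the limit of $L_d$. To our knowledge, neither has been obtained before.

Section II represents $\boldsymbol X$ by a random bang-bang control and computes the correlation kernel of that control. Sections III-A and III-B treat the covariance and the isotropic constant. Sections III-C and III-D give the applications to ellipsoids and to control energy. Section IV concludes, and the Appendix proves the results of Section III. Throughout, $c$ denotes an absolute positive constant that may change between occurrences, and the constants in $O(\cdot)$ are absolute.

## II. Bang-Bang Calculus

### A. Preliminaries

Let $\mathcal P$ be the space of real polynomials of degree less than $d$. For a basis $\boldsymbol p=(p_1,\ldots,p_d)^\top$ of $\mathcal P$, put
$$\mathcal Z_{\boldsymbol p}:=\Big\{\int_{-1}^1\boldsymbol p(y)v(y)\,dy\ :\ |v|\le1\Big\}.$$
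The substitution $s=t(1+y)/2$, $v(y)=u(t-s)/\mu$ shows that $\mathcal R$ is an invertible affine image of $\mathcal Z_{\boldsymbol p}$. For $\boldsymbol\tau\in[-1,1]^d$, define
$$q_{\boldsymbol\tau}(y):=\prod_{i=1}^d(y-\tau_i),\qquad v_{\boldsymbol\tau}:=\operatorname{sgn}q_{\boldsymbol\tau},\qquad V(\boldsymbol\tau):=\prod_{i<j}(\tau_j-\tau_i).$$
The next statement is a probabilistic form of Markov's classical principal representation [10, Ch. VII].

**Proposition 1. (Uniform sampling of the reach set)** *If $\boldsymbol\tau$ has density proportional to $|V|$ on $[-1,1]^d$, then $\int_{-1}^1\boldsymbol p\,v_{\boldsymbol\tau}\,dy$ is uniformly distributed on $\mathcal Z_{\boldsymbol p}$.*

*Proof.* Consider $\Phi(\boldsymbol\tau):=\int\boldsymbol p\,v_{\boldsymbol\tau}$ on the simplex $-1<\tau_1<\cdots<\tau_d<1$. Since $\partial\Phi/\partial\tau_i=\pm2\boldsymbol p(\tau_i)$, its Jacobian is a nonzero constant times $V$. It suffices to show that $\Phi$ is injective and that its image contains the interior of $\mathcal Z_{\boldsymbol p}$.

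Suppose $\Phi(\boldsymbol\tau)=\Phi(\boldsymbol\tau')$, and let $g=v_{\boldsymbol\tau}-v_{\boldsymbol\tau'}$. Then $gq_{\boldsymbol\tau}\ge0\ge gq_{\boldsymbol\tau'}$ pointwise. These two functions have equal integrals, because $q_{\boldsymbol\tau}-q_{\boldsymbol\tau'}\in\mathcal P$. Hence $g=0$ almost everywhere, and $\boldsymbol\tau=\boldsymbol\tau'$.

Next, among the controls reaching a given point, let $v$ maximize $\int y^dv$. The maximum is a concave function of the point, so it has a supergradient at any interior point. There, $v$ maximizes $\int qv$ over all $|v|\le1$ for some monic $q$ of degree $d$, and so $v=\operatorname{sgn}q$. If $q$ had fewer than $d$ sign changes in $(-1,1)$, then $v$ would be the sign of a nonzero element of $\mathcal P$, and the point would lie on the boundary. Thus $v=v_{\boldsymbol\tau}$ for some $\boldsymbol\tau$ in the simplex. ∎

Let $P_k$ be the Legendre polynomials, with $P_k(1)=1$ and $P_{-1}:=0$. We use the following classical facts [11, §§4.7, 7.33, 8.21].

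(i) $\int_{-1}^1P_k^2=\frac2{2k+1}$ and $\int_{-1}^1(1-y^2)(P_k')^2=\frac{2k(k+1)}{2k+1}$. On $[-1,1]$, $|P_k|\le1$ and $|P_k'|\le k^2$.

(ii) $P_{k+1}'-P_{k-1}'=(2k+1)P_k$ and $(1+y)(P_k'-P_{k-1}')=k(P_k+P_{k-1})$.

(iii) $|P_{k+1}-P_{k-1}|\le ck^{-1/2}$ on $[-1,1]$, for $k\ge1$.

(iv) Uniformly for $k\ge1$ and $0<\theta<\pi$,
$$P_k(\cos\theta)=\sqrt{\frac{2}{\pi k\sin\theta}}\,\cos\big((k+\tfrac12)\theta-\tfrac\pi4\big)+O\big((k\sin\theta)^{-3/2}\big).$$

### B. Correlation Kernel of the Integrator Reach Set

With $\boldsymbol\tau$ as in Proposition 1, let $C(y,z):=\mathbb E\,v_{\boldsymbol\tau}(y)v_{\boldsymbol\tau}(z)$. This kernel is continuous and positive semidefinite, and $C(y,y)=1$. The covariance matrix of $\mathcal Z_{\boldsymbol p}$ is
$$\iint C(y,z)\,\boldsymbol p(y)\boldsymbol p(z)^\top dy\,dz. \tag{3}$$
To compute $C$, define
$$g_k(y,z):=P_k(y)P_{k-1}(z)-P_{k-1}(y)P_k(z),\qquad I_d:=\sum_{k=1}^dg_k,\qquad J:=\operatorname{sgn}(y-z)-I_d .$$
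By (ii), the coefficient of $P_k(y)$ in the Legendre series of $\operatorname{sgn}(y-z)$ is $P_{k-1}(z)-P_{k+1}(z)$. Collecting terms in $I_d$ gives
$$I_d(y,z)=\sum_{k=0}^{d-1}\big(P_{k-1}(z)-P_{k+1}(z)\big)P_k(y)+P_{d-1}(z)P_d(y). \tag{4}$$
Therefore, in $L^2(-1,1)$,
$$J(\cdot,z)=-P_{d+1}(z)P_d+\sum_{k>d}\big(P_{k-1}(z)-P_{k+1}(z)\big)P_k. \tag{5}$$
In particular, $J(\cdot,z)$ is orthogonal to $\mathcal P$. By (i) and (iii),
$$\sup_z\int_{-1}^1J(y,z)^2\,dy=O(1/d). \tag{6}$$
Since (6) holds for every $d$, we also have $J=\sum_{k>d}g_k$ in $L^2([-1,1]^2)$.

**Proposition 2. (Correlation kernel)** *For all $y,z\in[-1,1]$,*
$$C(y,z)=1-\operatorname{sgn}(y-z)\,I_d(y,z). \tag{7}$$
*Equivalently, $C=\operatorname{sgn}(y-z)J$ off the diagonal.*

*Proof.* Fix $z$. Up to normalization, $C$ is the integral of $|V|\prod_i\operatorname{sgn}(y-\tau_i)\operatorname{sgn}(z-\tau_i)$ over $[-1,1]^d$. It is Lipschitz in $y$. For $y\ne z$, its derivative in $y$ is a constant times
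$$\operatorname{sgn}(z-y)\int_{[-1,1]^{d-1}}|V(\tau_1,\ldots,\tau_{d-1})|\prod_{i<d}(y-\tau_i)\operatorname{sgn}(z-\tau_i)\,d\tau_1\cdots d\tau_{d-1}.$$
The integral is a polynomial in $y$ of degree less than $d$. As $C(z,z)=1$, it follows that $C=1-\operatorname{sgn}(y-z)\tilde I$, where $\tilde I$ is a polynomial in $y$ of degree at most $d$ that vanishes at $y=z$.

Now let $p\in\mathcal P$ and write $\tau_0$ for $y$. Then $\int p(y)\operatorname{sgn}(y-z)C(y,z)\,dy$ is a constant times
$$\int_{[-1,1]^{d+1}}p(\tau_0)V(\tau_1,\ldots,\tau_d)\Big[\operatorname{sgn}V(\tau_0,\ldots,\tau_d)\prod_{i=0}^d\operatorname{sgn}(z-\tau_i)\Big]d\tau_0\cdots d\tau_d .$$
The bracket is antisymmetric in $\tau_0,\ldots,\tau_d$, so the factor in front of it may be antisymmetrized. The result is an antisymmetric polynomial in $d+1$ variables of degree less than $d(d+1)/2$, and hence is zero.

Thus $\operatorname{sgn}(y-z)-\tilde I$ is orthogonal to $\mathcal P$, and so is $J$. It follows that $\tilde I-I_d$ is a multiple of $P_d(y)$. It vanishes at $y=z$, which proves (7) when $P_d(z)\neq0$. Continuity covers the remaining $z$. ∎

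**Remark 1.** The density $|V|$ is the Jacobi orthogonal ensemble of random matrix theory, with constant weight. Up to normalization, $J$ is an entry of its Pfaffian kernel; see [12]. The use of parity variables such as $v_{\boldsymbol\tau}(y)$ for Pfaffian processes is also known; see [13]. The proof above is included to keep the paper self-contained. The new results are those of the next section.

## III. Second-Order Functionals of the Integrator Reach Set

### A. Covariance

Define
$$w_n:=(-1)^{d-n}\binom dn\binom{d+n}n,\qquad \omega(k):=\frac{(k-1)(k-2)\cdots(k-d)}{k(k+1)\cdots(k+d)} .$$
A dilation identity reduces the double integral (3) to a single sum (proof in Appendix B).

**Theorem 1. (Covariance of the integrator reach set)** *For $1\le i,j\le d$, put $a=d+1-i$ and $b=d+1-j$. The covariance matrix of the set (1) has entries*
$$\Sigma_{ij}=\frac{2\mu^2\,t^{a+b}}{(a+b)\,(a-1)!\,(b-1)!}\ \sum_{n=0}^dw_n\,\frac{2n+a+b}{n+b}\,\omega(n+a+b). \tag{8}$$

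For the double and the triple integrator, (8) gives, respectively,
$$\boldsymbol\Sigma=\mu^2\begin{pmatrix}\frac{9t^4}{140}&\frac{t^3}{10}\\[2pt]\frac{t^3}{10}&\frac{t^2}5\end{pmatrix},\qquad
\boldsymbol\Sigma=\mu^2\begin{pmatrix}\frac{25t^6}{4158}&\frac{t^5}{63}&\frac{t^4}{45}\\[2pt]\frac{t^5}{63}&\frac{19t^4}{420}&\frac{t^3}{14}\\[2pt]\frac{t^4}{45}&\frac{t^3}{14}&\frac{t^2}7\end{pmatrix}.$$

### B. Isotropic Constant

The alternating sums (8) are poorly suited to estimating a determinant, so we change coordinates. Take $p_m=\sqrt{2/\pi}\,U_{m-1}$, where $U_k$ are the Chebyshev polynomials of the second kind. With $y=\cos\theta$, the set $\mathcal Z_{\boldsymbol p}$ becomes
$$\mathcal Z:=\Big\{\int_0^\pi\boldsymbol\varphi(\theta)v(\cos\theta)\,d\theta:\ |v|\le1\Big\},\qquad\varphi_m(\theta):=\sqrt{\tfrac2\pi}\sin m\theta, \tag{9}$$
where $\boldsymbol\varphi=(\varphi_1,\ldots,\varphi_d)^\top$. The covariance matrix $\boldsymbol S$ of $\mathcal Z$ is nearly diagonal in the trace norm $\|\cdot\|_*$ (proof in Appendix C).

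**Proposition 3. (Asymptotic principal axes)** *For $m\geq1$, let*
$$\nu_m:=\frac8\pi\sum_{\substack{k>d\\k-m\ \mathrm{odd}}}\frac1{k^2-m^2}=\frac4{\pi m}\sum_{\substack{d-m<j\le d+m\\ j\ \mathrm{odd}}}\frac1j. \tag{10}$$
*Then $\|\boldsymbol S-\operatorname{diag}(\nu_1,\ldots,\nu_d)\|_*=O(d^{-1/6}\log d)$.*

The second form in (10) follows from the first by partial fractions. It shows that $2/(\pi d)\le\nu_m\le4/\pi$ for $m\le d$. Since $1/(k^2-m^2)$ is decreasing and convex for $k>m$, comparing the first form with an integral gives
$$\frac4{\pi m}\operatorname{artanh}\frac m{d+2}\le\nu_m\le\frac4{\pi m}\operatorname{artanh}\frac md,\qquad 1\le m<d. \tag{11}$$
The geometric mean of these numbers yields our main result (proof in Appendix D).

**Theorem 2. (Isotropic constant of the integrator reach set)** *Let $\gamma$ be Euler's constant. The isotropic constant of the set (1) satisfies*
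$$L_d^2=\frac{e^{-\gamma}}8+O\big(d^{-1/6}\log^2d\big).$$

The limit $0.07018\ldots$ lies strictly between the limit $1/(2\pi e)=0.0585\ldots$ for balls and the value $1/12$ for cubes. For comparison, the matrices above and the volumes $2\mu^2t^3/3$ and $\mu^3t^6/45$ from [1] give
$$L_2^2=(9/1400)^{1/2}\approx0.0802,\qquad L_3^2=(109/226380)^{1/3}\approx0.0784 .$$

**Remark 2.** For fixed $m$, we have $\nu_m\sim4/(\pi d)$. If all $d$ variances had this value, the limit in Theorem 2 would be exactly $1/(2\pi e)$, as for a ball. The whole gap comes from the modes with $m$ comparable to $d$.

### C. Ellipsoidal Approximation

We measure an ellipsoid $\mathcal E$ by
$$\varrho(\mathcal E):=\big(\operatorname{vol}\mathcal E/\operatorname{vol}\mathcal R\big)^{1/d}.$$
The standard parameterized outer ellipsoids of $\mathcal R$ [4] are
$$\mathcal E_q:=\{\boldsymbol x:(\boldsymbol x-\bar{\boldsymbol x})^\top\boldsymbol Q_q^{-1}(\boldsymbol x-\bar{\boldsymbol x})\le1\},\qquad\boldsymbol Q_q:=\mu^2\int_0^tq\,ds\int_0^t\frac{\boldsymbol\xi\boldsymbol\xi^\top}{q}\,ds.$$
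Here $q$ is any positive function for which both integrals are finite. The Cauchy–Schwarz inequality gives $\mathcal R\subseteq\mathcal E_q$. The following is proved in Appendix E.

**Theorem 3. (Cost of ellipsoidal approximation)** *Let $\mathcal R$ be the set (1), and let $d\to\infty$.*

*(a) For each fixed $\eta\in(0,1)$,*
$$\inf\{\varrho(\mathcal E):\operatorname{vol}(\mathcal E\cap\mathcal R)\ge\eta\operatorname{vol}\mathcal R\}\ \longrightarrow\ \tfrac12\sqrt{\pi e^{1-\gamma}}=1.0948\ldots$$
*The ellipsoids $(\boldsymbol x-\bar{\boldsymbol x})^\top\boldsymbol\Sigma^{-1}(\boldsymbol x-\bar{\boldsymbol x})\le d+d^{3/4}$ attain this limit, and miss only a fraction $O(d^{-1/2}\log d)$ of $\mathcal R$.*

*(b) Every ellipsoid $\mathcal E\supseteq\mathcal R$ has $\varrho(\mathcal E)\ge e/2-o(1)$.*

*(c) $\inf_q\varrho(\mathcal E_q)\to\pi/2$, and the weight $q(s)=(s(t-s))^{-1/2}$ attains this limit.*

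For example, when $d$ is large, an ellipsoid covering all of $\mathcal R$ has at least $1.24^d$ times the volume of the best one covering 99% of it.

### D. Energy

If the amplitude bound is dropped, the least energy $\int_0^tu^2$ needed to reach $\boldsymbol x$ is
$$E(\boldsymbol x)=(\boldsymbol x-\bar{\boldsymbol x})^\top\Big(\int_0^t\boldsymbol\xi\boldsymbol\xi^\top ds\Big)^{-1}(\boldsymbol x-\bar{\boldsymbol x}).$$
Every bang-bang control has energy $\mu^2t$. The maximum of $E$ on $\mathcal R$ is also $\mu^2t$, attained by $u\equiv\pm\mu$. A typical state needs half as much (proof in Appendix F).

**Theorem 4. (Half-energy law)** *For $\boldsymbol X$ uniform on the set (1),*
$$\mathbb E\Big(\frac{E(\boldsymbol X)}{\mu^2t}-\frac12\Big)^2=O\Big(\frac{\log d}d\Big).$$

By Theorem 1, the mean of $E(\boldsymbol X)/(\mu^2t)$ is $13/35$ for the double integrator and $457/1155$ for the triple integrator.

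## IV. Conclusions

A uniform point of the single-input integrator reach set is produced by a random bang-bang control with an explicit correlation kernel. From this kernel we obtained the covariance matrix, the limit $e^{-\gamma}/8$ of the squared isotropic constant, and the half-energy law. The exponential rate for covering a fixed fraction of the set by an ellipsoid is thereby determined exactly. For the smallest ellipsoid containing the whole set, we have only shown that $\varrho$ lies asymptotically between $e/2$ and $\pi/2$. Its exact behavior is left open.

## Appendix

### A. Two Facts on Isotropic Bodies

Let $\boldsymbol Y$ be uniform on an origin-symmetric convex body in $\mathbb R^d$, $d\ge2$, with identity covariance. Klartag's theorem [14, Thm. 1.2 and (1.4)] states that $\operatorname{Var}f(\boldsymbol Y)\le c\log d\ \mathbb E|\nabla f(\boldsymbol Y)|^2$ for locally Lipschitz $f$. For a symmetric matrix $\boldsymbol H$ with Hilbert–Schmidt norm $\|\boldsymbol H\|_2$, this gives
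$$\operatorname{Var}(\boldsymbol Y^\top\boldsymbol H\boldsymbol Y)\le c\,\|\boldsymbol H\|_2^2\log d. \tag{12}$$
Also, the marginal of $\boldsymbol Y$ along any unit vector has density at most $1/\sqrt2$ [15].

### B. Proof of Theorem 1

Use the variables $s=(1+y)/2$ and $r=(1+z)/2$ in $[0,1]$, and regard $C$ as a function of $(s,r)$. By (3),
$$\Sigma_{ij}=\frac{\mu^2t^{a+b}M}{(a-1)!\,(b-1)!},\qquad M:=\int_0^1\!\!\int_0^1s^{a-1}r^{b-1}C\,ds\,dr .$$
Let $W(s):=P_d(2s-1)$. Rodrigues' formula gives $W(s)=\sum_nw_ns^n$ and $\int_0^1s^{k-1}W\,ds=\omega(k)$.

Let $D:=s\partial_s+r\partial_r=(1+y)\partial_y+(1+z)\partial_z$. For functions of one variable, write $\dot f:=(1+y)f'$ and $f\wedge h:=f(y)h(z)-h(y)f(z)$. By (ii),
$$(P_k+P_{k-1})\wedge(\dot P_k-\dot P_{k-1})=0 .$$
Expanding this identity gives
$$Dg_k=\dot P_k\wedge P_{k-1}+P_k\wedge\dot P_{k-1}=P_k\wedge\dot P_k-P_{k-1}\wedge\dot P_{k-1}.$$
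The sum over $k$ telescopes to $DI_d=P_d\wedge\dot P_d$. By (7), off the diagonal,
$$DC=\operatorname{sgn}(s-r)\,\big[sW'(s)W(r)-rW'(r)W(s)\big].$$

Apply the divergence theorem on $[0,1]^2$ to the Lipschitz vector field $s^{a-1}r^{b-1}C\cdot(s,r)$. There is no flux through $s=0$ or $r=0$. By (5) and (7), $C=W(s)$ on the side $r=1$, so the flux there is $\omega(a)=0$. Likewise the flux through $s=1$ is $\omega(b)=0$. Hence
$$(a+b)M=-T_{ab}-T_{ba},\qquad T_{ab}:=\iint\operatorname{sgn}(s-r)\,s^aW'(s)\,r^{b-1}W(r)\,ds\,dr .$$
Let $F_b(s):=\int_0^sr^{b-1}W(r)\,dr$, which vanishes at $0$ and at $1$. Integrating in $r$, and then by parts in $s$,
$$T_{ab}=2\int_0^1s^aW'F_b=-2a\int_0^1F_a'F_b-2\int_0^1s^{a+b-1}W^2 .$$
Since $\int F_b'F_a=-\int F_a'F_b$, we obtain
$$(a+b)M=4\int_0^1s^{a+b-1}W^2+2(a-b)\int_0^1s^{a-1}WF_b .$$
The two integrals equal $\sum_nw_n\omega(n+a+b)$ and $\sum_nw_n\omega(n+a+b)/(n+b)$, respectively. This proves (8). ∎

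### C. Proof of Proposition 3

Let $T$ be the integral operator on $L^2(0,\pi)$ with kernel $C(\cos\theta,\cos\phi)$. By (3), $\boldsymbol S$ is the compression of $T$ to the span of the orthonormal functions $\varphi_1,\ldots,\varphi_d$.

*Step 1: a diagonal model.* Let $\kappa$ be the even, $2\pi$-periodic, continuous function with
$$\kappa(\psi)=1-\frac\psi\pi-\frac2\pi\sum_{k=1}^d\frac{\sin k\psi}k=\frac2\pi\sum_{k>d}\frac{\sin k\psi}k,\qquad0<\psi\le\pi .$$
The partial sums of $\sum_k\sin(k\psi)/k$ are uniformly bounded, so $|\kappa|\le c$. Termwise integration gives $2\int_0^\pi\kappa(\psi)\cos m\psi\,d\psi=\nu_m$ for all $m\ge1$. Hence the operator $T_0$ with kernel
$$C_0(\theta,\phi):=\kappa(\theta-\phi)-\kappa(\theta+\phi)$$
satisfies $T_0\varphi_m=\nu_m\varphi_m$. All $\nu_m$ are nonnegative, because in the last sum of (10) each negative $j$ is cancelled by $-j$. Thus $T_0$ is positive semidefinite, and its compression is $\operatorname{diag}(\nu_1,\ldots,\nu_d)$.

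*Step 2: the endpoints.* Put $\delta:=d^{-1/3}$. Let $\chi$ be multiplication by the indicator of $[\delta,\pi-\delta]$, and let $\bar\chi:=1-\chi$. The operator $T$ is positive semidefinite, with a continuous kernel bounded by $c$. By Mercer's theorem, $\operatorname{tr}T\le c$ and $\operatorname{tr}(\bar\chi T\bar\chi)\le c\delta$. Since $T-\chi T\chi=\bar\chi T+\chi T\bar\chi$,
$$\|T-\chi T\chi\|_*\le2\,\|\bar\chi T^{1/2}\|_2\,\|T^{1/2}\|_2=O(\sqrt\delta)=O(d^{-1/6}). \tag{13}$$
The same argument applies to $T_0$.

*Step 3: the interior.* Let $\theta\ne\phi$ lie in $[\delta,\pi-\delta]$. Put
$$\alpha:=\tfrac{\theta+\phi}2,\qquad\beta:=\tfrac{\theta-\phi}2,\qquad\sigma:=\sqrt{\sin\theta\sin\phi}.$$
For $k>d$, insert (iv) for $P_k$ and $P_{k-1}$ into $g_k$ and convert products of cosines to sums. This gives
$$g_k(\cos\theta,\cos\phi)=\frac2{\pi k\sigma}\Big[\sin\alpha\,\sin k(\phi-\theta)+\sin\beta\,\cos k(\theta+\phi)+O\Big(\frac1{k\delta}\Big)\Big].$$
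Abel summation gives
$$\Big|\sum_{k>d}\frac{e^{ik\psi}}k\Big|\le\frac1{d\,|\sin(\psi/2)|}. \tag{14}$$
So $\sum_{k>d}g_k$ converges pointwise, and its sum agrees almost everywhere with its $L^2$ limit $J$. Therefore, almost everywhere,
$$J=\frac2{\pi\sigma}\Big[\sin\alpha\sum_{k>d}\frac{\sin k(\phi-\theta)}k+\sin\beta\sum_{k>d}\frac{\cos k(\theta+\phi)}k+O\Big(\frac1{d\delta}\Big)\Big].$$

The identity $\sin^2\alpha=\sigma^2+\sin^2\beta$ implies $|\sin\beta|\le\sin\alpha$ and $0\le\sin\alpha-\sigma\le|\sin\beta|$. With (14), this has three consequences:

- the second term in the bracket is at most $1/d$ in absolute value;
- replacing $\sin\alpha$ by $\sigma$ changes the first term by at most $1/d$;
- $|\kappa(\theta+\phi)|\le1/(d\sin\alpha)\le1/(d\sigma)$.

Since $C=\operatorname{sgn}(\phi-\theta)J$ by Proposition 2, we conclude that almost everywhere on $[\delta,\pi-\delta]^2$,
$$|C(\cos\theta,\cos\phi)-C_0(\theta,\phi)|\le\frac c{d\,\delta\,\sigma}.$$
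It follows that
$$\|\chi(T-T_0)\chi\|_2\le\frac c{d\delta}\int_\delta^{\pi-\delta}\frac{d\theta}{\sin\theta}=O(d^{-2/3}\log d).$$
A $d$-dimensional compression of this operator has trace norm at most $\sqrt d$ times this bound, which is $O(d^{-1/6}\log d)$. Compression does not increase the trace norm, so adding (13) for $T$ and for $T_0$ completes the proof. ∎

### D. Proof of Theorem 2

*Step 1: the volume.* By [2, Thm. 5],
$$\operatorname{vol}\mathcal R=(2\mu)^dt^{d(d+1)/2}\prod_{k=0}^{d-1}\frac{k!}{(2k+1)!}.$$
Take $\mu=1$ and $t=2$. The change of basis from $(1+y)^k/k!$ to $\sqrt{2/\pi}\,U_k(y)$ is triangular, with diagonal entries $\sqrt{2/\pi}\,2^kk!$. Hence
$$\operatorname{vol}\mathcal Z=\prod_{k=1}^d\frac{\sqrt8\,\Gamma(k)}{\Gamma(k+\frac12)},\qquad(\operatorname{vol}\mathcal Z)^{2/d}=\frac{8e}d\Big(1+O\Big(\frac{\log d}d\Big)\Big). \tag{15}$$

*Step 2: no eigenvalue of $\boldsymbol S$ is very small.* Let $\boldsymbol n$ be a unit vector and let $f:=\langle\boldsymbol n,\boldsymbol\varphi\rangle$. Then $\int f^2=1$ and $|f|\le\sqrt d$. So the maximum of $\langle\boldsymbol n,\cdot\rangle$ on $\mathcal Z$, which is $\int|f|$, is at least $d^{-1/2}$. Let it be attained at $\boldsymbol z$, and let $\mathcal Z^+$ be the half of $\mathcal Z$ on which $\langle\boldsymbol n,\cdot\rangle\ge0$.

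The set $\frac1d\boldsymbol z+(1-\frac1d)\mathcal Z^+$ lies in $\mathcal Z$ and occupies a fraction $\frac12(1-\frac1d)^d\ge\frac18$ of it. On this set, $\langle\boldsymbol n,\cdot\rangle\ge d^{-3/2}$. Thus every eigenvalue of $\boldsymbol S$ is at least $1/(8d^3)$.

*Step 3: the determinant.* Arrange the eigenvalues $\lambda_1,\ldots,\lambda_d$ of $\boldsymbol S$ in the same order as $\nu_1,\ldots,\nu_d$. The Lidskii–Mirsky inequality [16, §III.4] and Proposition 3 give
$$\sum_{m=1}^d|\lambda_m-\nu_m|\le\|\boldsymbol S-\operatorname{diag}(\nu_1,\ldots,\nu_d)\|_*=O(d^{-1/6}\log d).$$
By Step 2, $\lambda_m/\nu_m\ge cd^{-3}$. Hence $|\log(\lambda_m/\nu_m)|\le c\,|\lambda_m/\nu_m-1|\log d$. Since $d\nu_m\ge2/\pi$,
$$\frac1d\sum_{m=1}^d\Big|\log\frac{\lambda_m}{\nu_m}\Big|=O(d^{-1/6}\log^2d). \tag{16}$$

The function $h(r):=\log(\operatorname{artanh}(r)/r)$ is nonnegative and increasing on $(0,1)$, and is $O(\log\frac2{1-r})$. By (11) and comparison of monotone sums with integrals,
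$$\frac1d\sum_{m=1}^d\log(d\nu_m)=\log\frac4\pi+\int_0^1h(r)\,dr+O\Big(\frac{\log d}d\Big).$$
The term $m=d$ is absorbed in the error. Substituting $r=\tanh w$ and using a classical integral [17, 4.371],
$$\int_0^1h(r)\,dr=1+\int_0^\infty\frac{\log w}{\cosh^2w}\,dw=1+\log\frac\pi4-\gamma .$$
Together with (16), this gives
$$(\det\boldsymbol S)^{1/d}=\frac{e^{1-\gamma}}d\big(1+O(d^{-1/6}\log^2d)\big).$$
Dividing by (15) proves the theorem. ∎

### E. Proof of Theorem 3

Define the *volume radius* of an ellipsoid to be the radius of the ball of equal volume. Recall that the volume of the unit ball has $d$-th root asymptotic to $\sqrt{2\pi e/d}$.

*(a)* Use the coordinates $\boldsymbol Y=\boldsymbol\Sigma^{-1/2}(\boldsymbol X-\bar{\boldsymbol x})$, in which the reach set has volume $L_d^{-d}$. By Theorem 2, ellipsoids of volume radius $(1+o(1))\sqrt d$ have
$$\varrho\to\sqrt{2\pi e\cdot e^{-\gamma}/8}=\tfrac12\sqrt{\pi e^{1-\gamma}} .$$
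By (12) and Chebyshev's inequality, $\mathbb P(|\boldsymbol Y|^2>d+d^{3/4})=O(d^{-1/2}\log d)$. This proves the upper bound and the last assertion of (a).

For the lower bound, suppose $\mathbb P(\boldsymbol Y\in\mathcal E)\ge\eta$. By symmetry and the Brunn–Minkowski inequality, centering $\mathcal E$ at the origin does not decrease this probability. After a rotation, $\mathcal E=\{\sum_ia_iy_i^2\le1\}$ with $a_1\ge\cdots\ge a_d>0$. The density bound in Appendix A gives $\eta\le\sqrt{2/a_1}$, so $a_1\le2/\eta^2$.

Put $n:=\lceil\sqrt d\,\rceil$, $b_i:=\min(a_i,a_n)$ and $B:=\sum_ib_i$. Then $B\ge na_n$, and so $\sum_ib_i^2\le a_nB\le B^2/n$. The variable $\sum_ib_iY_i^2$ has mean $B$ and is at most $1$ with probability at least $\eta$. If $B>1$, then (12) and Chebyshev's inequality give
$$(1-1/B)^2\le\frac{c\log d}{n\eta}.$$
Hence $B\le1+o(1)$, uniformly in $\mathcal E$. By the arithmetic–geometric mean inequality,
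$$\prod_{i=1}^da_i\le\Big(\frac2{\eta^2}\Big)^n\Big(\frac B{d-n}\Big)^{d-n}=\Big(\frac{1+o(1)}d\Big)^dB^{d-n}.$$
The volume radius $(\prod_ia_i)^{-1/(2d)}$ is therefore at least $(1-o(1))\sqrt d$.

*(b)* Use the coordinates (9). By (15), an ellipsoid of volume radius $r$ has
$$\varrho=(1+o(1))\,r\sqrt\pi/2. \tag{17}$$
Controls that are constant on each of $d$ equal subintervals of $[0,\pi]$ reach the parallelotope $\boldsymbol G[-1,1]^d\subseteq\mathcal Z$, where
$$G_{kj}=\sqrt{\frac2\pi}\;\frac2k\,\sin\frac{k\pi}{2d}\,\sin\frac{k(2j-1)\pi}{2d}.$$
(Piecewise constant inputs are used in a similar way for band-limited channels in [18].) The rows of $\boldsymbol G$ are orthogonal. Row $k$ has length $\sqrt{d/\pi}\,\frac2k\sin\frac{k\pi}{2d}$, with an extra factor $\sqrt2$ when $k=d$. Since $\prod_{k=1}^d2\sin\frac{k\pi}{2d}=2\sqrt d$,
$$|\det\boldsymbol G|=\sqrt{8d}\,(d/\pi)^{d/2}/d!\,.$$
The smallest ellipsoid containing $[-1,1]^d$ is the ball of radius $\sqrt d$. So every ellipsoid containing $\mathcal Z$ has volume radius at least $\sqrt d\,|\det\boldsymbol G|^{1/d}$, which tends to $e/\sqrt\pi$. Now apply (17).

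*(c)* Define $\tilde q$ by $\tilde q(\theta)\,|d\theta|=q(s)\,|ds|$, and rescale $q$ so that $\int_0^\pi\tilde q=1$. In the coordinates (9), $\boldsymbol Q_q$ becomes $\boldsymbol Q=\int_0^\pi\boldsymbol\varphi\boldsymbol\varphi^\top/\tilde q\;d\theta$. For the stated weight, $\tilde q=1/\pi$. The ellipsoid is then the ball of radius $\sqrt\pi$, and (17) gives $\varrho\to\pi/2$.

Minimizing over $\tilde q$ is a change-of-density problem of the kind studied by Lewis [19]. By the Cauchy–Binet formula for integrals,
$$\det\boldsymbol Q=\int_{[0,\pi]^d}\frac{\det[\varphi_k(\theta_j)]^2}{d!}\prod_{j=1}^d\frac1{\tilde q(\theta_j)}\,d\theta_1\cdots d\theta_d .$$
The first factor in the integrand is a probability density whose one-dimensional marginals equal $\ell:=|\boldsymbol\varphi|^2/d$. Two applications of Jensen's inequality give
$$\frac1d\log\det\boldsymbol Q\ge-\int_0^\pi\ell\log\tilde q\ge-\int_0^\pi\ell\log\ell .$$
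Since $0\le\ell\le2/\pi$ and $\ell\to1/\pi$ on $(0,\pi)$, the right side tends to $\log\pi$. So the volume radius $(\det\boldsymbol Q)^{1/(2d)}$ is at least $\sqrt\pi-o(1)$, uniformly in $q$. By (17), this proves (c). ∎

### F. Proof of Theorem 4

Let $\boldsymbol p$ be the orthonormal Legendre basis of $\mathcal P$, and let $\boldsymbol Z:=\int\boldsymbol p\,v_{\boldsymbol\tau}$. The control of least $L^2$ norm that reaches $\boldsymbol Z$ is $\langle\boldsymbol Z,\boldsymbol p\rangle$. Hence $E(\boldsymbol X)/(\mu^2t)$ has the law of $|\boldsymbol Z|^2/2$.

*The variance.* Let $\boldsymbol N$ be the covariance of $\boldsymbol Z$. By (3), Bessel's inequality and (6),
$$\|\boldsymbol N\|_2^2\le\iint C^2=\iint J^2=O(1/d).$$
Applying (12) with $\boldsymbol Y=\boldsymbol N^{-1/2}\boldsymbol Z$ and $\boldsymbol H=\boldsymbol N$ gives $\operatorname{Var}|\boldsymbol Z|^2=O(d^{-1}\log d)$.

*The mean.* Let $K(y,z):=\sum_{k<d}(2k+1)P_k(y)P_k(z)$. By (3), (7) and symmetry,
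$$\mathbb E|\boldsymbol Z|^2=\tfrac12\iint CK=\iint_{y>z}JK .$$
For $y>z$, (4) and (ii) give $K=\partial_zJ+P_d(y)P_{d-1}'(z)$. Moreover, $J(y,z)\to1$ as $z\uparrow y$, and $J(y,-1)^2=P_d(y)^2$ by (5). Integrating $J\,\partial_zJ$ first in $z$, we find
$$\mathbb E|\boldsymbol Z|^2=1-\frac1{2d+1}+\iint_{y>z}J(y,z)P_d(y)P_{d-1}'(z)\,dy\,dz .$$
By the Cauchy–Schwarz inequality in $y$, together with (i) and (6), the last term is at most $cd^{-1}\int_{-1}^1|P_{d-1}'|$ in absolute value.

By (i), the region $|z|>1-d^{-2}$ contributes $O(1)$ to $\int|P_{d-1}'|$. On the rest of the interval, the Cauchy–Schwarz inequality with weight $1-z^2$ and (i) give $O(\sqrt{d\log d})$. Thus $\mathbb E|\boldsymbol Z|^2=1+O(\sqrt{d^{-1}\log d})$. Combined with the variance bound, this proves the theorem. ∎
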